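# The Sharp Small-Step Damping Threshold of the Second-Order Differential Equation System with Feedback Controls for Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the second-order system with feedback controls of Chen, Wang, Sun and Yuan, whose primal and dual equations have masses $\mu_1,\mu_2$ and dampings $\beta_1,\beta_2$. The convex program is assumed to have locally Lipschitz gradients and a saddle point. Let $\Delta=\beta_1+\beta_2-\mu_1/\beta_1-\mu_2/\beta_2$. If $\Delta>0$ and the step is below a bound determined by the data and the initial state, we prove that the whole trajectory converges to a saddle point. We also obtain a residual estimate with a problem-independent constant, and $O(1/t)$ rates for an averaged point. No bound on the multiplier is assumed. One of the two ratios $\mu_i/\beta_i^2$ may be arbitrarily large, whereas the earlier theorem needs both to be less than one. If $\Delta<0$, almost every trajectory for a one-dimensional linear program fails to converge, for all small steps. If $\Delta=0$, the uniform estimate fails, and convergence itself is left open. An example of finite-time blow-up shows that the step cannot in general be chosen independently of the initial state.

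## Keywords

Convex Programming, Second-Order Differential Equation, Feedback Control, Damping Threshold, Forward-Backward Envelope

## 1. Introduction

We study the convex programming problem

$$\min\{f(x): g(x)\le 0,\ x\in Q\}. \tag{1.1}$$

Here $Q\subseteq\mathbb R^n$ is nonempty, closed and convex. The function $f$ and the components of $g=(g_1,\dots,g_m)$ are convex and differentiable on $\mathbb R^n$, with locally Lipschitz gradients.

Let $\mathcal L(x,p)=f(x)+\langle p,g(x)\rangle$. We assume throughout that there is a saddle point $z^*=(x^*,p^*)\in Q\times\mathbb R^m_+$, that is,

$$\mathcal L(x^*,p)\le \mathcal L(x^*,p^*)\le \mathcal L(x,p^*),\qquad x\in Q,\ p\in\mathbb R^m_+. \tag{1.2}$$

Then $x^*$ solves (1.1), and $\mathcal L(x^*,p^*)$ is the optimal value $f^*$. The set of saddle points is denoted by $Z^*$.

Antipin [1] stabilized the first-order saddle gradient process by feedback controls. He also studied second-order controlled proximal and gradient systems [2] [3]. Malinov [4] analyzed a second-order projected extragradient method for smooth saddle functions. Chen, Wang, Sun and Yuan [5] added inertia to the process of [1] and obtained the system (2.2)-(2.4) below, which has a step $\alpha$ and separate parameters $(\mu_1,\beta_1)$ and $(\mu_2,\beta_2)$ in its two equations. Their Theorem 3.1 assumes global Lipschitz conditions, a bound on the predicted multiplier along the unknown trajectory, and

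$$\frac1{2K}<\beta_1<\mu_1<K\beta_1^2,\qquad \frac23<\beta_2<\mu_2<\frac34\beta_2^2, \tag{1.3}$$

where $K\in(0,1)$ depends on $\alpha$. The theorem asserts convergence, and its proof produces an accumulation point that is a saddle point.

The barrier $\mu<\beta^2$ also appears in the general theory. Attouch and Maingé [6] proved convergence for $\mu\ddot z+\beta\dot z+A(z)=0$ when $A$ is $1$-cocoercive, has a zero, and $\mu<\beta^2$. Boţ and Csetnek [7] extended this to variable coefficients and forward-backward operators. For general cocoercive operators the barrier cannot be crossed; see Remark 3.5.

Other recent work changes the system. Boţ and Nguyen [8] used vanishing damping for linear constraints. He [9] treated nonlinear inequalities with $Q=\mathbb R^n$, and obtained $O(t^{-2})$ rates and, under strict parameter conditions, convergence of the trajectory. These systems are non-autonomous, with extrapolation coefficients that grow in time. Their rates are faster than those proved here, but their analysis does not apply to (2.2)-(2.4). In discrete time, Zhang and Yu [10] found exact convergence conditions that couple the parameters of the two players, for unconstrained bilinear games. Shugart, Wang and Altschuler [11] analyzed negative momentum for smooth convex-concave functions.

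We show that for (2.2)-(2.4) with small steps, the separate conditions (1.3) can be replaced by the single condition

$$\frac{\mu_1}{\beta_1}+\frac{\mu_2}{\beta_2}<\beta_1+\beta_2, \tag{1.4}$$

and that convergence can fail under the reverse strict inequality. Thus extra damping in one equation compensates for any shortage in the other, even with nonlinear constraints and an arbitrary set $Q$. To our knowledge, this compensation has not been proved before for projected second-order saddle dynamics.

The proof adds a signed multiple of one function to the usual quadratic energy of [5] [6] [7]. This function is the forward-backward envelope of Patrinos and Bemporad [12], applied to Rockafellar's augmented Lagrangian [13]. The related idea of adding a multiple of the payoff to an energy was used by Seung [14] for first-order gradient descent-ascent.

Section 2 recalls the system. Section 3 states the main theorem and proves convergence. Section 4 gives two examples, which establish the sharpness of (1.4) and the dependence of the step on the initial state.

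## 2. Preliminaries

Let $\Pi_S$ be the projection onto a nonempty closed convex set $S$, and write $\Pi_+$ when $S=\mathbb R^m_+$. We use the following standard facts.

**Lemma 2.1.** [15] *The mapping $\Pi_S$ is nonexpansive. A point $s\in S$ equals $\Pi_S(v)$ if and only if $\langle s-v,s'-s\rangle\ge0$ for all $s'\in S$. The function $\frac12\operatorname{dist}^2(\cdot,S)$ is continuously differentiable, with gradient $v-\Pi_S(v)$ at $v$.*

In particular, for any $\alpha>0$, the saddle points are exactly the solutions of

$$x^*=\Pi_Q\big(x^*-\alpha\nabla_x\mathcal L(x^*,p^*)\big),\qquad p^*=\Pi_+\big(p^*+\alpha g(x^*)\big). \tag{2.1}$$

For positive $\mu_1,\mu_2,\beta_1,\beta_2,\alpha$, the system of [5] is

$$\mu_1\ddot x+\beta_1\dot x+x=\Pi_Q\big(x-\alpha\nabla_x\mathcal L(x,\bar u)\big), \tag{2.2}$$

$$\mu_2\ddot p+\beta_2\dot p+p=\Pi_+\big(p+\alpha g(x+\mu_1\ddot x+\beta_1\dot x)\big), \tag{2.3}$$

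$$\bar u=\Pi_+\big(p+\alpha g(x)\big). \tag{2.4}$$

Put $\tau_i=\mu_i/\beta_i$, and define the following functions of $z=(x,p)\in\mathbb R^{n+m}$:

$$h=\alpha\nabla_x\mathcal L(x,\bar u),\quad y=\Pi_Q(x-h),\quad q=\Pi_+(p+\alpha g(y)),\quad \xi=y-x,\quad \eta=q-p.$$

The system becomes

$$\mu_1\ddot x+\beta_1\dot x=\xi,\qquad \mu_2\ddot p+\beta_2\dot p=\eta. \tag{2.5}$$

The residual $(\xi,\eta)$ is locally Lipschitz in $z$, and by (2.1) it vanishes exactly on $Z^*$. Every initial state $(z(0),\dot z(0))$ therefore determines a unique maximal $C^2$ solution on an interval $[0,t_{\max})$. If $(z,\dot z)$ stays bounded, then $t_{\max}=\infty$.

Lemma 2.1 gives the variational inequalities

$$\langle \xi+h,\ x'-y\rangle\ge0,\qquad x'\in Q, \tag{2.6}$$

$$\langle \eta-\alpha g(y),\ p'-q\rangle\ge0,\qquad p'\in\mathbb R^m_+, \tag{2.7}$$

$$\langle \bar u-p-\alpha g(x),\ p'-\bar u\rangle\ge0,\qquad p'\in\mathbb R^m_+. \tag{2.8}$$

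Let $\Omega\subseteq\mathbb R^n$ be convex and let $U\subseteq\mathbb R^m_+$. We call $M,G$ *Lipschitz bounds on $\Omega\times U$* if

$$\|\nabla_x\mathcal L(x',u)-\nabla_x\mathcal L(x'',u)\|\le M\|x'-x''\|,\qquad \|\nabla g(x')\|\le G$$

for all $x',x''\in\Omega$ and $u\in U$. Here $\|\nabla g\|$ is the operator norm of the Jacobian. Such bounds exist whenever $\Omega$ and $U$ are bounded.

A trajectory satisfies *condition $H(a,b)$* on an interval if there are such $\Omega,U,M,G$ with $\alpha M\le a$ and $\alpha G\le b$, and with $x(t),y(t)\in\Omega$ and $\bar u(t)\in U$ throughout the interval. In that case

$$\alpha\mathcal L(y,\bar u)\le\alpha\mathcal L(x,\bar u)+\langle h,\xi\rangle+\frac a2\|\xi\|^2, \tag{2.9}$$

$$\|q-\bar u\|\le\alpha\|g(y)-g(x)\|\le b\|\xi\|. \tag{2.10}$$

## 3. The Second-Order Differential Equation System

The main theorem describes the behavior of (2.2)-(2.4) for small steps in terms of the number

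$$\Delta=\beta_1+\beta_2-\frac{\mu_1}{\beta_1}-\frac{\mu_2}{\beta_2}.$$

**Theorem 3.1.** **(a)** *Let $\Delta>0$ and put*

$$\varepsilon=\frac{\Delta\min\{\beta_1,\beta_2\}}{10(\beta_1+\beta_2)^2}.$$

*There is a constant $C$, depending only on $\mu_1,\mu_2,\beta_1,\beta_2$, with the following property. Consider any problem (1.1) satisfying the assumptions of Section 1. Let $z^*\in Z^*$ and $R>0$ satisfy $\|z(0)-z^*\|^2+\|\dot z(0)\|^2\le R^2$. Let $M,G$ be Lipschitz bounds on*

$$\{x:\|x-x^*\|\le CR\}\times\{u\in\mathbb R^m_+:\|u-p^*\|\le CR\},$$

*and suppose that $\alpha\max\{M,G\}\le\varepsilon$. Then the following hold.*

*(i) The solution exists for all $t\ge0$. The trajectory $z(t)$ converges to a point of $Z^*$, and $\dot z(t),\ddot z(t)\to0$.*

*(ii) We have*

$$\sup_{t\ge0}\big(\|z(t)-z^*\|^2+\|\dot z(t)\|^2\big)+\int_0^\infty\big(\|\xi\|^2+\|\eta\|^2\big)\,dt\le CR^2. \tag{3.1}$$

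*(iii) For $t>0$, the point $\hat y(t)=\frac1t\int_0^ty(s)\,ds$ lies in $Q$ and satisfies*

$$\|\Pi_+(g(\hat y(t)))\|\le\frac{CR}{\alpha t},\qquad |f(\hat y(t))-f^*|\le\frac{CR(R+\|p^*\|)}{\alpha t}.$$

**(b)** *Let $\Delta<0$, and consider the problem $\min\{-x:x\le0\}$ with $Q=\mathbb R$. For every sufficiently small $\alpha>0$ and almost every initial state, $z(t)$ does not converge.*

**(c)** *Let $\Delta=0$. For the problem in (b), no constant $C$ makes (3.1) true for all sufficiently small $\alpha$ and all initial states.*

Parts (b) and (c) are proved in Example 4.1. Part (a) will follow from the next result, whose free parameters also let us recover the full step range of [5].

**Theorem 3.2.** *Let $a,b\ge0$, $0<\theta\le\frac14$ and $\kappa\in\mathbb R$. Put $c=a+b^2$ and*

$$K_1=1-\frac a2-\frac{b^2}{4\theta}-|\kappa|\Big(\frac c{2\beta_1}+\frac b{\beta_2}\Big),\qquad K_2=1-\theta,$$

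$$\delta_1=K_1\beta_1+\kappa-\frac{|\kappa|c}2-\tau_1,\qquad \delta_2=K_2\beta_2-\kappa-|\kappa|b-\tau_2.$$

*Assume that $K_1,\delta_1,\delta_2>0$, and that $c\le1$ if $\kappa\ne0$. If a trajectory satisfies $H(a,b)$ on $[0,t_{\max})$, then (i)-(iii) hold for every $z^*\in Z^*$ and every $R>0$ with $\|z(0)-z^*\|^2+\|\dot z(0)\|^2\le R^2$. The constant $C$ depends only on $\mu_i,\beta_i,a,b,\theta,\kappa$.*

**Proof.** Fix $z^*\in Z^*$. Steps 1-4 are valid on any interval on which $H(a,b)$ holds, and they do not require $z^*\in\Omega\times U$. The positive constants $c_1,\dots,c_4$ below depend only on $\mu_i,\beta_i,a,b,\theta,\kappa$.

*Step 1. A distance inequality.* This step follows the estimates of [1] [5]. We claim that for every $p'\in\mathbb R^m_+$,

$$\langle\xi,x-x^*\rangle+\langle\eta,p-p'\rangle+\alpha\big(\mathcal L(y,p')-f^*\big)\le-\Big(1-\frac a2-\frac{b^2}{4\theta}\Big)\|\xi\|^2-(1-\theta)\|\eta\|^2. \tag{3.2}$$

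Since $\bar u\ge0$, the function $\mathcal L(\cdot,\bar u)$ is convex. Together with (1.2), this gives

$$\alpha\mathcal L(x,\bar u)+\langle h,x^*-x\rangle\le\alpha\mathcal L(x^*,\bar u)\le\alpha f^*. \tag{3.3}$$

By (2.6), (3.3) and (2.9),

$$\langle\xi,y-x^*\rangle\le\langle h,x^*-x\rangle-\langle h,\xi\rangle\le\alpha f^*-\alpha\mathcal L(y,\bar u)+\frac a2\|\xi\|^2.$$

By (2.7), $\langle\eta,q-p'\rangle\le\alpha\mathcal L(y,q)-\alpha\mathcal L(y,p')$. Adding these inequalities and writing $d=q-\bar u$, we obtain

$$\langle\xi,y-x^*\rangle+\langle\eta,q-p'\rangle+\alpha\big(\mathcal L(y,p')-f^*\big)\le\frac a2\|\xi\|^2+\alpha\langle g(y),d\rangle.$$

Inequality (2.8) at the point $q$ gives $\alpha\langle g(x),d\rangle\le\langle\eta-d,d\rangle$. Using (2.10), Young's inequality and $4\theta\le1$, we get

$$\alpha\langle g(y),d\rangle\le b^2\|\xi\|^2+\theta\|\eta\|^2+\Big(\frac1{4\theta}-1\Big)\|d\|^2\le\frac{b^2}{4\theta}\|\xi\|^2+\theta\|\eta\|^2.$$

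Substituting $y=x+\xi$ and $q=p+\eta$ proves (3.2).

*Step 2. The envelope.* Define

$$\Psi=\alpha\big(\mathcal L(x,\bar u)-f^*\big)-\frac12\|\bar u-p\|^2+\langle h,\xi\rangle+\frac12\|\xi\|^2. \tag{3.4}$$

We first show that if $c\le1$, then

$$-\frac12\|p-p^*\|^2\le\Psi\le\frac12\|x-x^*\|^2. \tag{3.5}$$

The point $y$ minimizes $\langle h,\cdot-x\rangle+\frac12\|\cdot-x\|^2$ over $Q$. Comparing it with $x^*$ and using (3.3) gives the upper bound.

For the lower bound, (2.9) and $\mathcal L(y,p^*)\ge f^*$ give

$$\Psi\ge\alpha\langle g(y),\bar u-p^*\rangle-\frac12\|\bar u-p\|^2+\frac{1-a}2\|\xi\|^2.$$

By (2.8) at the point $p^*$, (2.10) and Young's inequality,

$$\alpha\langle g(y),\bar u-p^*\rangle\ge\langle\bar u-p,\bar u-p^*\rangle-\frac12\|\bar u-p^*\|^2-\frac{b^2}2\|\xi\|^2.$$

Hence $\Psi\ge-\frac12\|p-p^*\|^2+\frac{1-c}2\|\xi\|^2$, which proves (3.5).

Next we differentiate $\Psi$ along the trajectory. The functions $\bar u$, $h$ and $\Psi$ are locally Lipschitz in $t$. Condition $H(a,b)$, applied to difference quotients, gives almost everywhere

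$$\|\dot{\bar u}\|\le\|\dot p\|+b\|\dot x\|,\qquad \|\dot h\|\le a\|\dot x\|+b\|\dot{\bar u}\|\le c\|\dot x\|+b\|\dot p\|.$$

The first two terms of (3.4) sum to

$$\alpha(f(x)-f^*)+\frac12\|\Pi_+(p+\alpha g(x))\|^2-\frac12\|p\|^2,$$

whose derivative is $\langle h,\dot x\rangle+\langle\bar u-p,\dot p\rangle$. The last two terms sum to $\frac12\operatorname{dist}^2(x-h,Q)-\frac12\|h\|^2$. By Lemma 2.1, its derivative is $-\langle h+\xi,\dot x\rangle+\langle\xi,\dot h\rangle$. Since $\bar u-p=\eta-d$, it follows that

$$\dot\Psi+\langle\xi,\dot x\rangle-\langle\eta,\dot p\rangle=\langle\xi,\dot h\rangle-\langle d,\dot p\rangle.$$

The right-hand side is at most $\|\xi\|(c\|\dot x\|+2b\|\dot p\|)$ in absolute value. Therefore, almost everywhere,

$$\big|\dot\Psi+\langle\xi,\dot x\rangle-\langle\eta,\dot p\rangle\big|\le\Big(\frac c{2\beta_1}+\frac b{\beta_2}\Big)\|\xi\|^2+\frac{c\beta_1}2\|\dot x\|^2+b\beta_2\|\dot p\|^2. \tag{3.6}$$

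The primal and dual terms on the left have opposite signs. This is what allows damping to be moved from one equation to the other.

*Step 3. The Lyapunov function.* Write $(z_1,z_2)=(x,p)$, $(r_1,r_2)=(\xi,\eta)$ and $(\kappa_1,\kappa_2)=(\kappa,-\kappa)$. Put $V=V_1+V_2+\kappa\Psi$, where

$$V_i=\frac{\beta_i}2\|z_i-z_i^*\|^2+\mu_i\langle z_i-z_i^*,\dot z_i\rangle+\frac{\mu_i}2(2K_i\beta_i+\kappa_i)\|\dot z_i\|^2.$$

From (2.5) we have the two identities

$$2\mu_i\beta_i\langle\dot z_i,\ddot z_i\rangle=\|r_i\|^2-\mu_i^2\|\ddot z_i\|^2-\beta_i^2\|\dot z_i\|^2,\qquad \mu_i\langle\dot z_i,\ddot z_i\rangle=\langle r_i,\dot z_i\rangle-\beta_i\|\dot z_i\|^2.$$

They yield

$$\dot V_i=\langle r_i,z_i-z_i^*\rangle+K_i\|r_i\|^2+\kappa_i\langle r_i,\dot z_i\rangle-K_i\mu_i^2\|\ddot z_i\|^2-\beta_i(K_i\beta_i+\kappa_i-\tau_i)\|\dot z_i\|^2.$$

Let

$$D=\sum_{i=1}^2\big(K_i\mu_i^2\|\ddot z_i\|^2+\beta_i\delta_i\|\dot z_i\|^2\big).$$

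By (3.6) and the definitions of $K_i$ and $\delta_i$,

$$\dot V+D\le\langle\xi,x-x^*\rangle+\langle\eta,p-p^*\rangle+\Big(1-\frac a2-\frac{b^2}{4\theta}\Big)\|\xi\|^2+(1-\theta)\|\eta\|^2.$$

Combining this with (3.2), we find that almost everywhere

$$\dot V+D+\alpha\big(\mathcal L(y,p')-f^*\big)\le\langle\eta,p'-p^*\rangle,\qquad p'\in\mathbb R^m_+. \tag{3.7}$$

For $p'=p^*$, inequality (1.2) gives $\dot V\le-D$. Since $V$ is locally Lipschitz, it is nonincreasing.

*Step 4. Coercivity.* Let $E=\|z-z^*\|^2+\|\dot z\|^2$. We claim that

$$c_1E\le V\le c_2E. \tag{3.8}$$

We use (3.5) only when $\kappa\neq0$. It gives the upper bound at once, and it also gives

$$2V\ge\sum_{i=1}^2\Big[(\beta_i+\min\{\kappa_i,0\})\|z_i-z_i^*\|^2+2\mu_i\langle z_i-z_i^*,\dot z_i\rangle+\mu_i(2K_i\beta_i+\kappa_i)\|\dot z_i\|^2\Big].$$

Since $\delta_i>0$, we have $K_i\beta_i+\kappa_i>\tau_i$. Thus the last coefficient in each bracket is positive, and

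$$(\beta_i+\min\{\kappa_i,0\})(2K_i\beta_i+\kappa_i)\ge\beta_i(K_i\beta_i+\kappa_i)>\mu_i.$$

To check the first inequality, note that the difference of its two sides is $K_i\beta_i^2$ if $\kappa_i\ge0$, and $K_i(\beta_i+\kappa_i)^2+(1-K_i)\kappa_i^2$ if $\kappa_i<0$. Both are nonnegative because $0<K_i\le1$. Each bracket is therefore positive definite, and (3.8) follows.

*Step 5. Convergence.* Steps 3 and 4 give $E\le(c_2/c_1)R^2$ on $[0,t_{\max})$. Hence $t_{\max}=\infty$ and $\int_0^\infty D\,dt\le c_2R^2$. By (2.5),

$$\|\xi\|^2+\|\eta\|^2+\|\dot z\|^2\le c_3D,$$

so (ii) holds.

Choose $t_k\to\infty$ such that $D(t_k)\to0$ and $z(t_k)$ converges to some $z^\infty$. The residual vanishes at $z^\infty$ by continuity, so $z^\infty\in Z^*$. Now apply Steps 3 and 4 with $z^\infty$ in place of $z^*$. For $t\ge t_k$ they give

$$\|z(t)-z^\infty\|^2+\|\dot z(t)\|^2\le\frac{c_2}{c_1}\big(\|z(t_k)-z^\infty\|^2+\|\dot z(t_k)\|^2\big).$$

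The right-hand side tends to zero as $k\to\infty$. Thus $z(t)\to z^\infty$ and $\dot z(t)\to0$, and (2.5) gives $\ddot z(t)\to0$. This proves (i).

*Step 6. Rates.* We return to the original $z^*$. By (2.5) and the bound on $E$,

$$\Big\|\int_0^t\eta\,ds\Big\|=\big\|\beta_2(p(t)-p(0))+\mu_2(\dot p(t)-\dot p(0))\big\|\le c_4R.$$

The definition of $q$ gives $\alpha g(y)\le\eta$ componentwise. Jensen's inequality then yields $\|\Pi_+(g(\hat y))\|\le c_4R/(\alpha t)$. Integrating (3.7) with $p'=0$, and using $V\ge0$ and Jensen's inequality, we obtain

$$f(\hat y)-f^*\le\frac{c_2R^2+c_4R\|p^*\|}{\alpha t}.$$

Finally, $\hat y\in Q$ because $Q$ is closed and convex, so (1.2) gives $f(\hat y)-f^*\ge-\|p^*\|\,\|\Pi_+(g(\hat y))\|$. This proves (iii). $\square$

**Proof of Theorem 3.1(a).** Let $B=\beta_1+\beta_2$ and $\beta_0=\min\{\beta_1,\beta_2\}$. In Theorem 3.2 choose

$$a=b=\varepsilon,\qquad\theta=\frac\varepsilon2,\qquad\kappa=\frac{(\tau_1-\beta_1)+(\beta_2-\tau_2)}2.$$

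Then $\beta_1+\kappa-\tau_1=\beta_2-\kappa-\tau_2=\Delta/2$. In particular $-\beta_1<\kappa<\beta_2$, so $|\kappa|<B$. Since $\Delta<B$ and $2\beta_0\le B$, we have $B\varepsilon\le\Delta/20$, $\varepsilon<1/20$ and $c\le2\varepsilon<1$. Consequently

$$1-K_1\le\varepsilon+\frac{2B\varepsilon}{\beta_0}\le\frac{5B\varepsilon}{2\beta_0}=\frac\Delta{4B}<\frac14,$$

$$\delta_1\ge\frac\Delta2-\frac\Delta4-B\varepsilon>0,\qquad\delta_2\ge\frac\Delta2-\frac32B\varepsilon>0.$$

The parameter conditions of Theorem 3.2 hold, and all its constants now depend only on $\mu_i,\beta_i$. Enlarge $C$ so that $C\ge4\sqrt{c_2/c_1}$.

It remains to verify $H(\varepsilon,\varepsilon)$ for the product set $\Omega\times U$ in the statement. Put $\rho=2R\sqrt{c_2/c_1}$, so that $2\rho\le CR$. Suppose that $\|z-z^*\|\le\rho$. Then $x\in\Omega$. By (2.1) and nonexpansiveness,

$$\|\bar u-p^*\|\le(1+\varepsilon)\rho\le2\rho,$$

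so $\bar u\in U$. In the same way,

$$\|y-x^*\|\le(1+\varepsilon)\|x-x^*\|+\varepsilon\|\bar u-p^*\|\le2\rho,$$

so $y\in\Omega$.

Thus $H(\varepsilon,\varepsilon)$ holds on every interval $[0,t_1]$ on which $\|z-z^*\|\le\rho$. On such an interval, Steps 3 and 4 improve the bound to $\|z-z^*\|\le\rho/2$. Since $\|z(0)-z^*\|\le\rho/2$, continuity shows that the value $\rho$ is never reached. Hence $H(\varepsilon,\varepsilon)$ holds on $[0,t_{\max})$, and Theorem 3.2 applies. $\square$

**Remark 3.3.** Theorem 3.2 contains the convergence assertion of [5, Theorem 3.1]. As in the proof given there, a saddle point is assumed to exist. We read the Lipschitz hypotheses of [5] on $\mathbb R^n$, since $x(t)$ can leave $Q$. In the notation of [5], they give $H(\alpha M,\alpha|g|)$. For $\kappa=0$ and $\theta=\frac14$ we have $K_1=K$, and our conditions reduce to

$$\mu_1<K\beta_1^2,\qquad\mu_2<\tfrac34\beta_2^2.$$

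The other four inequalities in (1.3) are not needed. The monotonicity in norm asserted in [5] cannot hold for arbitrary initial velocities, as one sees by starting at a unique saddle point with nonzero velocity. The quantity that decreases is $V$.

**Remark 3.4.** Suppose that $g$ is affine with matrix $A$ and that $\nabla f$ is $L_0$-Lipschitz on $\mathbb R^n$. Then $M=L_0$ and $G=\|A\|$ do not depend on $R$. If $\Delta>0$, every step with $\alpha\max\{L_0,\|A\|\}\le\varepsilon$ gives convergence from all initial states.

**Remark 3.5.** For any $\mu_1,\beta_1,\mu_2$, condition (1.4) holds once $\beta_2$ is large enough, and the same is true with the indices exchanged. For example, $\mu_1=\mu_2=1$, $\beta_1=0.1$ and $\beta_2=11$ give $\Delta>1$, although $\mu_1=100\beta_1^2$.

Cocoercivity alone cannot give such a result, as the familiar rotation example shows (compare [6]). Multiplication by $\nu=\mathrm i\sigma/(1+\mathrm i\sigma)$ is $1$-cocoercive on $\mathbb C\cong\mathbb R^2$. The equation $\mu\lambda^2+\beta\lambda+\nu=0$ has a root with real part $(\mu-\beta^2)\sigma^2/\beta^3+O(\sigma^3)$. For small $\sigma>0$, this operator destabilizes any block with $\mu>\beta^2$, whatever the parameters of the other block.

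## 4. Examples

Both examples are treated analytically. The first completes the proof of Theorem 3.1.

**Example 4.1.** Let $Q=\mathbb R$, $f(x)=-x$ and $g(x)=x$. The unique saddle point is $z^*=(0,1)$, and $M=0$, $G=1$ are global Lipschitz bounds. Near $z^*$ the projections act as the identity, so the system is linear in $z-z^*$:

$$\xi=-\alpha(p-1+\alpha x),\qquad\eta=\alpha(x+\xi).$$

Put $P_i(\lambda)=\mu_i\lambda^2+\beta_i\lambda$. The linear system has a solution $z-z^*=e^{\lambda t}v$ with $v\in\mathbb C^2\setminus\{0\}$ exactly when

$$P_1P_2+\alpha^2(1+P_1+P_2)=0.$$

With $\omega=\alpha/\sqrt{\beta_1\beta_2}$ and $\lambda=\omega\zeta$, this equation becomes

$$\zeta^2(1+\tau_1\omega\zeta)(1+\tau_2\omega\zeta)+1+(\beta_1+\beta_2)\omega\zeta+(\mu_1+\mu_2)\omega^2\zeta^2=0.$$

At $\omega=0$ it has the simple root $\zeta=\mathrm i$. The implicit function theorem gives an analytic branch with $\zeta'(0)=-\Delta/2$. Hence there is a characteristic root

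$$\lambda=\mathrm i\omega-\frac\Delta2\omega^2+O(\omega^3). \tag{4.1}$$

*Proof of Theorem 3.1(b).* If $\Delta<0$ and $\alpha$ is small, then $\operatorname{Re}\lambda>0$. The states attracted to $(z^*,0)$ under the linear system therefore form a proper affine subspace $S$ of $\mathbb R^4$. The full vector field is globally Lipschitz, so its flow maps $\phi_t$ are defined and Lipschitz for all real $t$.

Suppose that $z(t)$ converges. Then each $r_i(t)$ converges, and (2.5) gives $\dot z_i(t)\to\beta_i^{-1}\lim r_i$. This limit must be zero. Thus the state tends to $(z^*,0)$ and eventually follows the linear system, so it lies in $S$ at some integer time. The initial state then belongs to $\bigcup_{k\ge0}\phi_{-k}(S)$, which has measure zero. $\square$

*Proof of Theorem 3.1(c).* Suppose that (3.1) holds with one constant $C$ for all small $\alpha$. For each such $\alpha$, take $\lambda$ as in (4.1) and a corresponding vector $v$. Start two trajectories at $(z^*,0)$ plus the real and imaginary parts of $(v,\lambda v)$.

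If $v$ is small enough, the supremum bound in (3.1) keeps both trajectories in the linear region. They are then $z^*$ plus the real and imaginary parts of $e^{\lambda t}v$. Adding their integral bounds gives

$$\min_i|P_i(\lambda)|^2\int_0^\infty e^{2t\operatorname{Re}\lambda}\,dt\le C(1+|\lambda|^2).$$

By (4.1) with $\Delta=0$, we have $|P_i(\lambda)|\sim\beta_i\omega$ and $\operatorname{Re}\lambda=O(\omega^3)$. The left-hand side is at least a positive multiple of $1/\omega$, which is a contradiction as $\alpha\to0$. $\square$

Multiplying $f$ and $g$ by $s>0$ has the same effect as replacing $\alpha$ by $s\alpha$. So when $\Delta<0$, every step $\alpha>0$ fails on some one-dimensional linear program.

**Example 4.2.** Let $Q=\mathbb R$, $f=0$ and $g(x)=x^4-1$. Slater's condition holds, and $(0,0)$ is a saddle point. Fix any positive $\mu_1,\mu_2,\beta_1,\beta_2,\alpha$, and take

$$x(0)=2,\qquad p(0)=N,\qquad\dot x(0)=\dot p(0)=0.$$

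We show that $t_{\max}<1$ for all large $N$.

Let $[0,t_1)$ be the largest initial subinterval of $[0,\min\{1,t_{\max}\})$ on which $1<x<3$ and $p>N/2$. For large $N$ we have $p\le\bar u\le2p$ on this interval. Since $\xi=-4\alpha\bar ux^3$, it follows that

$$4\alpha p\le|\xi|\le216\alpha p,\qquad|y|\ge4\alpha p-3,\qquad\eta\ge\alpha(y^4-1)\ge\alpha^5p^4.$$

The function $W=e^{t/\tau_2}\dot p$ satisfies $W(0)=0$ and $\dot W\ge\alpha^5p^4/\mu_2$. Hence $W\ge\dot p>0$ for $t>0$, and $W\dot W\ge\alpha^5p^4\dot p/\mu_2$. Integrating and using $t\le1$, we obtain

$$\dot p\ge\gamma\sqrt{p^5-N^5},$$

where $\gamma>0$ does not depend on $N$. Therefore

$$t_1\le\int_N^\infty\frac{ds}{\gamma\sqrt{s^5-N^5}}=O(N^{-3/2}),\qquad\int_0^{t_1}p\,dt\le\int_N^\infty\frac{s\,ds}{\gamma\sqrt{s^5-N^5}}=O(N^{-1/2}).$$

By (2.5), $|\dot x|\le\mu_1^{-1}\int_0^{t_1}|\xi|\,dt=O(N^{-1/2})$. For large $N$ we thus have $t_1<1$, and $|x-2|\le\frac12$ and $p\ge N$ on $[0,t_1)$. If $t_1<t_{\max}$, the interval could be extended. Hence $t_{\max}=t_1<1$.

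So under the assumptions of Section 1, the dependence of the step on the initial state in Theorem 3.1(a) cannot be removed.

## 5. Conclusion

For convex programs with locally Lipschitz gradients and a saddle point, we have located the small-step damping threshold of the system (2.2)-(2.4). When $\mu_1/\beta_1+\mu_2/\beta_2<\beta_1+\beta_2$, the whole trajectory converges for all steps below a bound determined by the data and the initial state, with no assumed bound on the multiplier. Under the reverse strict inequality, convergence already fails for a one-dimensional linear program. At equality the uniform estimate (3.1) fails, and we have not determined whether the trajectories still converge for every such program when the step is small.

## References

[1] Antipin, A.S. (1994) Feedback-Controlled Saddle Gradient Processes. *Automation and Remote Control*, **55**, 311-320.

[2] Antipin, A.S. (1993) Feedback-Controlled Second-Order Proximal Differential Systems. *Differential Equations*, **29**, 1597-1607.

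[3] Antipin, A.S. (1999) Second-Order Controlled Differential Gradient Methods for Solving Equilibrium Problems. *Differential Equations*, **35**, 592-601.

[4] Malinov, V.G. (2022) Continuous Projection Generalized Extra-Gradient Quasi-Newton Second-Order Method for Solving Saddle Point Problems. *Computational Mathematics and Mathematical Physics*, **62**, 753-765.

[5] Chen, X., Wang, L., Sun, J. and Yuan, Y. (2022) The Second-Order Differential Equation System with the Feedback Controls for Solving Convex Programming. *Open Journal of Applied Sciences*, **12**, 977-989.

[6] Attouch, H. and Maingé, P.-E. (2011) Asymptotic Behavior of Second-Order Dissipative Evolution Equations Combining Potential with Non-Potential Effects. *ESAIM: Control, Optimisation and Calculus of Variations*, **17**, 836-857.

[7] Boţ, R.I. and Csetnek, E.R. (2016) Second Order Forward-Backward Dynamical Systems for Monotone Inclusion Problems. *SIAM Journal on Control and Optimization*, **54**, 1423-1443.

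[8] Boţ, R.I. and Nguyen, D.-K. (2021) Improved Convergence Rates and Trajectory Convergence for Primal-Dual Dynamical Systems with Vanishing Damping. *Journal of Differential Equations*, **303**, 369-406.

[9] He, X. (2026) Accelerated Primal-Dual Dynamical Systems for Convex Optimization with Nonlinear Inequality Constraints. arXiv:2609.01415.

[10] Zhang, G. and Yu, Y. (2020) Convergence of Gradient Methods on Bilinear Zero-Sum Games. *International Conference on Learning Representations*. arXiv:1908.05699.

[11] Shugart, H., Wang, S. and Altschuler, J.M. (2026) Negative Momentum for Convex-Concave Optimization. arXiv:2604.17145.

[12] Patrinos, P. and Bemporad, A. (2013) Proximal Newton Methods for Convex Composite Optimization. *52nd IEEE Conference on Decision and Control*, 2358-2363.

[13] Rockafellar, R.T. (1973) A Dual Approach to Solving Nonlinear Programming Problems by Unconstrained Optimization. *Mathematical Programming*, **5**, 354-373.

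[14] Seung, H.S. (2019) Convergence of Gradient Descent-Ascent Analyzed as a Newtonian Dynamical System with Dissipation. arXiv:1903.02536.

[15] Bauschke, H.H. and Combettes, P.L. (2017) *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd Edition, Springer, Cham.
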